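# Completeness under filters for testing identity to a fixed quantum state is governed by entanglement embezzlement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich (2016) showed that a randomized map applied separately to each sample, called a filter, turns testing identity to any fixed distribution into testing uniformity. The domain size and the proximity parameter change only by constant factors. We determine which states can take the place of the uniform distribution when the samples are copies of a quantum state and the filter is a quantum channel.

Allow the target state to be padded by a maximally mixed tensor factor. Then all identity problems in dimension $2d$ reduce to it, with a constant loss in the proximity parameter, if and only if it is *weakly embezzling*. This means that two parties who share a purification of it can produce every $d\times d$ pure state with constant fidelity and without communicating.

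The maximally mixed state does not qualify. In the worst case, the best filter into it turns $\epsilon$ into $\Theta(\epsilon^2+\epsilon/\sqrt{\log d})$. In fact no target of linear dimension qualifies, since constant loss requires dimension $d^{1+\Omega(1)}$, which is also sufficient. The negative results concern filters, and not more general reductions.

**Contents**

1. Introduction
2. Preliminaries
3. The characterization
   - 3.1 From filters to embezzlement
   - 3.2 From all scales to a dense set of scales
   - 3.3 From arbitrary states to an embezzling one
4. On the maximally mixed state and other small targets

Appendix and References

## 1 Introduction

Goldreich [9] proved that $\epsilon$-testing identity to any distribution over $[n]$ reduces to $\epsilon/3$-testing uniformity over $[6n]$. His reduction acts on one sample at a time. It therefore also applies when the samples are held by different parties or must be kept private, and this has made it a standard tool.

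The corresponding quantum problems are *state certification*, which is testing identity to a fixed state, and *mixedness testing*, where the fixed state is maximally mixed. In dimension $d$, both have worst-case copy complexity $\Theta(d/\epsilon^2)$ [15, 3]. One may thus expect the maximally mixed state to be complete under the same kind of reduction. We show that it is not, and we identify the states that are.

**The model at a glance.** A *filter from $\sigma$ to $\tau$* is a quantum channel $\Phi$, which may depend on both states, such that $\Phi(\sigma)=\tau$. It has *loss* at most $K$ if every state $\rho$ satisfies
$$\mathrm{dist}(\Phi(\rho),\tau)\ \ge\ \mathrm{dist}(\rho,\sigma)/K,$$
where $\mathrm{dist}$ is the trace distance. Applying such a filter to each copy converts an $\epsilon/K$-tester for $\tau$ into an $\epsilon$-tester for $\sigma$. Let $\mathrm{loss}_d(\tau)$ be the best achievable loss for the worst $d$-dimensional $\sigma$. A sequence of targets is *complete* if this quantity stays bounded as $d$ grows.

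Write $\alpha_i$ for the $i$-th largest eigenvalue of $\alpha$, and define
$$F(\alpha,\beta)=\sum_i\sqrt{\alpha_i\beta_i},\qquad \mathrm{emb}_d(\tau)=\inf_{\sigma}\ \sup_{\omega}\ F(\tau,\sigma\otimes\omega). \tag{1}$$
Here $\sigma$ ranges over states of dimension $d$, and $\omega$ over states of any finite dimension.

Operationally, two parties share a pure state with marginal $\tau$ and are told to produce a given $d\times d$ pure state by local operations alone. Then $\mathrm{emb}_d(\tau)$ is the (root) fidelity that they can guarantee. This is a weak form of the embezzlement of van Dam and Hayden [6], who also require the leftover state $\omega$ to equal $\tau$.

Let $U_m=I_m/m$ denote the maximally mixed state in dimension $m$.

**Theorem 1** (completeness and embezzlement): *For every $d\ge2$ and every state $\tau$:*

1. $\mathrm{loss}_{2d}(\tau)\ge 1/\mathrm{emb}_d(\tau)$.
2. $\mathrm{loss}_{2d}(\tau\otimes U_m)=O(1/\mathrm{emb}_d(\tau)^6)$ *for some* $m=O(d^7)$.

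All implicit constants in this paper are absolute. Thus, if padding by maximally mixed states is free, the loss is bounded exactly when the embezzling fidelity is bounded away from zero. For the maximally mixed target we obtain the optimal dependence on both $d$ and $\epsilon$.

**Theorem 2** (the maximally mixed target): *Let $d\ge2$.*

1. *There is a $d$-dimensional state $\sigma$ such that, for every $\epsilon\in(0,1]$ and every $D$, every filter from $\sigma$ to $U_D$ maps some state at distance $\epsilon$ from $\sigma$ to within distance $\epsilon^2+3\epsilon/\sqrt{\ln d}$ of $U_D$.*
2. *There is $D=O(d)$ such that every $d$-dimensional $\sigma$ has a filter to $U_D$ that, for all $\epsilon$, maps every state at distance $\epsilon$ from $\sigma$ to distance $\Omega(\epsilon^2+\epsilon/\sqrt{\log d})$ from $U_D$.*

The classical theorem preserves the dimension as well as the proximity parameter. No quantum target allows both. Let $H_N=\sum_{i\le N}1/i$, and let $\mu_N$ be the *harmonic state*, whose eigenvalues are $1/(iH_N)$ for $i\in[N]$.

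**Theorem 3** (the dimension of complete targets): *Let $d\ge4$.*

1. *If $\mathrm{loss}_d(\tau)\le K$, then $\tau$ has dimension at least $d^{1+\kappa}/32$, where $\kappa=2^{-48K^2}$. In particular, targets of dimension $O(d)$ have loss $\Omega(\sqrt{\log\log d})$.*
2. *For every $\delta>0$ and $N=\lceil d^\delta\rceil$, we have $\mathrm{loss}_d(\mu_{dN})\le1+1/\delta$.*
3. *There is a state $\tau$ of dimension $O(d)$ with $\mathrm{loss}_d(\tau)=O(\log\log d)$.*

The negative results do not exclude reductions that process many copies jointly, or that call several testers with different parameters. The positive results assert that filters exist, and we do not bound their circuit size.

**The proofs at a glance.** The classical filter splits each element into a number of parts proportional to its probability. In the direct quantum implementation, the environment learns roughly how many parts were used. This destroys the coherence between heavy and light eigenvectors of $\sigma$.

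To show that the obstacle is inherent, we rotate the eigenvectors of $\sigma$ slightly towards random directions in its kernel. To first order, the output of the filter changes by a matrix $PR^*$ and its adjoint, where $PP^*=\tau$ and the expectation of $R^*R$ has the form $\sigma\otimes\omega$. Hence a filter that notices these rotations certifies that $F(\tau,\sigma\otimes\omega)$ is large.

For the converse, we show that an embezzling state spreads its mass over a dense set of dyadic scales, within windows of $\log d$ consecutive scales. This set may have long gaps. We shift the scales of the source by a random amount, and compress every part that lands in a gap down to an available scale. A stack discipline ensures that compression rarely crosses the scale that matters for a given singular value of $\rho-\sigma$.

**History and credits.** Reductions via filters, and the question of completeness, come from [9], which builds on Diakonikolas and Kane [7]. Certification and mixedness testing under restricted measurements are studied in, for example, [5, 17, 1]. Acharya et al. [1] remark that passing from mixedness to general targets is more involved than it is classically. Grouping eigenvalues into dyadic buckets is standard in this area [5, 14], and Chen, Li and O'Donnell [5] used perturbations that couple different buckets to prove lower bounds.

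The harmonic state and Lemma 7 are due to van Dam and Hayden [6], and Part 2 of Theorem 3 is an immediate consequence of their calculation. That a spread-out spectrum cannot be created from maximally entangled states without communication goes back to [13, 11].

The closest precursor of the negative results that we know of is in Banach space theory. Haagerup, Rosenthal and Sukochev [10] showed that the trace class does not embed into the predual of a finite von Neumann algebra. Their theorem suggested to us that the loss in Theorem 2 should be unbounded, although our proofs do not use it.

Compressing low-rank states by a random channel is an idea of Harrow, Montanaro and Short [12]. The factorization of the triangular all-ones matrix used for Part 3 of Theorem 3 is well known (see, e.g., [8]).

## 2 Preliminaries

A *state* is a positive semidefinite (PSD) complex matrix of trace one, and a *channel* is a completely positive trace-preserving map. We write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$, and $\|M\|_1,\|M\|_2,\|M\|$ for its trace, Frobenius and operator norms. Sequences of eigenvalues and singular values are extended by zeros. The trace distance is $\mathrm{dist}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We write $\log$ for the logarithm to base 2, so that $H_N\ge\frac12\log N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

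**Definition 4** (loss): *The loss of a filter $\Phi$ from $\sigma$ to $\tau$ is the supremum of $\mathrm{dist}(\rho,\sigma)/\mathrm{dist}(\Phi(\rho),\tau)$ over states $\rho\neq\sigma$. We let $\mathrm{loss}_d(\tau)$ be the supremum, over $d$-dimensional states $\sigma$, of the infimum of the losses of filters from $\sigma$ to $\tau$.*

It is easier to construct maps that may discard mass and need not fill the target.

**Definition 5** (partial filters): *A partial filter is a completely positive trace-non-increasing map. For PSD matrices $\alpha,\beta$, we write $\alpha\xrightarrow{\,e\,}\beta$ if some partial filter $\Phi$ satisfies $\Phi(\alpha)\preceq\beta$ and $\|\Phi(X)\|_1\ge e\|X\|_1$ for all Hermitian $X$.*

A partial filter never increases the trace norm of a Hermitian matrix. The following rules are immediate from the definition.

- **(R1)** If $\alpha\xrightarrow{e}\beta$ and $\beta\xrightarrow{e'}\beta'$, then $\alpha\xrightarrow{ee'}\beta'$.
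- **(R2)** We have $\alpha\xrightarrow{1}\alpha\otimes\omega$ for every state $\omega$. We also have $\alpha\xrightarrow{1}\beta$ if $\dim\alpha\le\dim\beta$ and $\alpha_i\le\beta_i$ for all $i$.
- **(R3)** If $\alpha\xrightarrow{e}\beta$, then $p\alpha\xrightarrow{e}p\beta$ for every $p>0$.
- **(R4)** If $\alpha\xrightarrow{e_q}\beta^{(q)}$ for each $q$, and the weights $p_q\ge0$ sum to at most 1, then $\alpha\xrightarrow{\sum_qp_qe_q}\bigoplus_qp_q\beta^{(q)}$.

**Lemma 6** (completing a partial filter): *Let $\sigma,\tau$ be states and let $\Phi_0$ be a partial filter with $\Phi_0(\sigma)\preceq\tau$. Then there is a filter $\Phi$ from $\sigma$ to $\tau\otimes U_2$ such that $\|\Phi(X)\|_1\ge\frac12\|\Phi_0(X)\|_1$ for every traceless Hermitian $X$.*

**Proof:** Let $\nu\oplus\nu'$ be the state proportional to $(\tau-\Phi_0(\sigma))\oplus\tau$. Note that $\operatorname{tr}\nu'\ge\operatorname{tr}\nu$. Writing $Y=\Phi_0(X)/2$, define
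$$\Phi(X)=(Y\oplus0)+(\operatorname{tr}X-\operatorname{tr}Y)\,(\nu\oplus\nu').$$
This is a channel, and $\Phi(\sigma)=\frac\tau2\oplus\frac\tau2$. If $\operatorname{tr}X=0$, then
$$\|\Phi(X)\|_1\ge\|Y\|_1-|\operatorname{tr}Y|\operatorname{tr}\nu+|\operatorname{tr}Y|\operatorname{tr}\nu'\ge\|Y\|_1.\qquad\blacksquare$$

**Lemma 7** (harmonic states absorb tensor factors [6]): *For every PSD matrix $\omega$ and $y>0$, at most $\operatorname{tr}\omega/(yH_N)$ eigenvalues of $\mu_N\otimes\omega$ are at least $y$. Hence $(\mu_N\otimes\omega)_i\le\operatorname{tr}\omega/(iH_N)$.*

**Proof:** For each $j$, at most $\omega_j/(yH_N)$ indices $k$ satisfy $\omega_j/(kH_N)\ge y$. Sum over $j$. ∎

**Standard facts.** We use the following matrix inequalities [4, 18].

- Deleting a row or a column from $M$ gives a matrix $M'$ with $s_{i+1}(M)\le s_i(M')\le s_i(M)$.
- We have $\|PQ\|_1\le\sum_is_i(P)s_i(Q)$, and $M\mapsto\operatorname{tr}\sqrt M$ is concave on PSD matrices.
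- A PSD matrix with $2\times2$ block structure is at most twice its block-diagonal part. The norm of its off-diagonal block is at most the geometric mean of the norms of its diagonal blocks.
- (Gentle measurement.) For a state $\rho$ and a projection $Q$, we have $\|\rho-(I-Q)\rho(I-Q)\|_1\le2\sqrt{\operatorname{tr}Q\rho}$.

A *Gaussian matrix of variance $v$* has independent centered complex Gaussian entries with $\mathbb E|g|^2=v$. We use the following facts [2, 16].

- **(G1)** An $a\times b$ Gaussian matrix $G$ of variance 1 satisfies $\|G\|\le C\sqrt{a+b}$ except with probability $e^{-(a+b)}$. For every fixed $M$, we have $\mathbb E\|GM\|\le C(\sqrt a\|M\|+\|M\|_2)$.
- **(G2)** A function of such a matrix that is $K$-Lipschitz in the Frobenius norm deviates from its mean by more than $y$ with probability at most $2e^{-cy^2/K^2}$.
- **(G3)** For $\eta\in(0,1]$, every subset of the unit ball of an $n$-dimensional real normed space contains an $\eta$-net of size at most $(3/\eta)^n$.

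## 3 The characterization

Section 3.1 proves that completeness requires embezzlement. The converse has two steps. Section 3.2 treats targets that are spread evenly over a dense set of scales, and Section 3.3 finds such targets inside any embezzling state.

### 3.1 From filters to embezzlement

**Proposition 8** (random rotations): *Let $\sigma$ be a state of dimension $d$, viewed as a state on $\mathbb C^{2d}$, and let $\epsilon\in(0,1]$. There is a random state $\rho$ on $\mathbb C^{2d}$, always at distance exactly $\epsilon$ from $\sigma$, such that every $\tau$ and every filter $\Phi$ from $\sigma$ to $\tau$ satisfy*
$$\mathbb E\,\mathrm{dist}(\Phi(\rho),\tau)\ \le\ \epsilon\cdot\sup_\omega F(\tau,\sigma\otimes\omega)+\epsilon^2 .$$

**Proof:** Write $\sigma=\sum_{i\le d}\sigma_ie_ie_i^*$, and complete $e_1,\dots,e_d$ to an orthonormal basis by $f_1,\dots,f_d$. Choose independent uniform signs $z_i\in\{\pm1\}$ and an independent uniform permutation $\pi$ of $[d]$. Let
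$$\psi_i=\sqrt{1-\epsilon^2}\,e_i+\epsilon z_if_{\pi(i)},\qquad\rho=\sum_i\sigma_i\psi_i\psi_i^* .$$
The planes spanned by $e_i$ and $f_{\pi(i)}$ are mutually orthogonal, and $\mathrm{dist}(\psi_i\psi_i^*,e_ie_i^*)=\epsilon$. Hence $\mathrm{dist}(\rho,\sigma)=\epsilon$. Moreover,
$$\rho-\sigma=\epsilon\sqrt{1-\epsilon^2}\,(X+X^*)+\epsilon^2(\sigma'-\sigma),$$
where $X=\sum_i\sigma_iz_ie_if_{\pi(i)}^*$ and $\sigma'=\sum_i\sigma_if_{\pi(i)}f_{\pi(i)}^*$ is a state. It follows that $\mathrm{dist}(\Phi(\rho),\tau)\le\epsilon\|\Phi(X)\|_1+\epsilon^2$.

Let $K_1,\dots,K_E$ be Kraus operators for $\Phi$. For a vector $v$, let $A(v)$ be the matrix with columns $K_1v,\dots,K_Ev$. Then $\Phi(uv^*)=A(u)A(v)^*$ and $\|A(v)\|_2=\|v\|$. Consider the block rows
$$P=\big[\sqrt{\sigma_i}\,A(e_i)\big]_{i\le d},\qquad R=\big[\sqrt{\sigma_i}\,z_iA(f_{\pi(i)})\big]_{i\le d}.$$
We have $\Phi(X)=PR^*$ and $PP^*=\Phi(\sigma)=\tau$. The signs cancel the off-diagonal blocks of $R^*R$ in expectation, so
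$$\mathbb E[R^*R]=\sigma\otimes\omega,\qquad\text{where }\omega=\frac1d\sum_jA(f_j)^*A(f_j)\text{ is a state.}$$
Since $P$ is not random, concavity gives
$$\mathbb E\|PR^*\|_1=\mathbb E\operatorname{tr}\sqrt{PR^*RP^*}\le\operatorname{tr}\sqrt{P(\sigma\otimes\omega)P^*}=\big\|P\sqrt{\sigma\otimes\omega}\big\|_1 .$$
Since $s_i(P)=\sqrt{\tau_i}$, the last expression is at most $F(\tau,\sigma\otimes\omega)$. ∎

**Digest.** The distribution of $\rho$ does not depend on the filter. Hence the bound also holds, in expectation, for a filter that is selected using shared randomness.

Reading a few copies at a time does not help much either. Suppose that $\Phi(\sigma^{\otimes k})=\tau$. Up to $O(k^2\epsilon^2)$ in trace norm, $\Phi(\rho^{\otimes k})-\tau$ is a sum of $k$ terms $\Phi_j(\rho)-\tau$, where $\Phi_j$ is the filter obtained by fixing all inputs but the $j$-th to $\sigma$. So the term that is linear in $\epsilon$ grows by at most a factor of $k$.

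### 3.2 From all scales to a dense set of scales

For a finite set $T$ of non-negative integers, let $\Theta_T=\bigoplus_{t\in T}U_{2^t}$. This matrix has one unit of mass at each scale in $T$. We write $\Theta_{<\Lambda}$ for $\Theta_{\{0,\dots,\Lambda-1\}}$.

**Proposition 9** (dense sets of scales suffice): *For every $\Lambda\in\mathbb N$ and $\gamma\in(0,1]$ there is $m=O(\Lambda^28^\Lambda)$ such that every $T\subseteq\{0,\dots,\Lambda-1\}$ of size at least $\gamma\Lambda$ satisfies*
$$\Theta_{<\Lambda}\xrightarrow{\ c\gamma^2\ }\Theta_T\otimes U_m .$$

**Proof:** Since $T$ is non-empty, we may assume $\gamma\ge1/\Lambda$. Let $B=\lceil4/\gamma\rceil$.

*Step 1: assigning scales.* Scan $x=0,1,\dots,2\Lambda-1$, starting with an empty stack. If $x\in T$, push $B$ copies of $x$. Then, whether or not $x\in T$, pop the top element if there is one, and call it $\varphi(x)$. This defines a partial function $\varphi$ with values in $T$. It satisfies $\varphi(x)\le x$ and takes each value at most $B$ times.

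Call $s\in\{0,\dots,2\Lambda-1\}$ *safe* if $B\,|T\cap[s,x]|\ge x-s+1$ for every $x\in[s,2\Lambda)$. Every safe $s$ belongs to $T$. From a safe time $s$ onwards, the pops never outnumber the pushes. Therefore
$$\varphi(x)\text{ is defined and }\varphi(x)\ge s\qquad\text{whenever $s$ is safe and }s\le x<2\Lambda. \tag{2}$$

There are at least $|T|/2$ safe points. To see this, let $h(x)=B|T\cap[0,x)|-x$ and $g(x)=\min_{x\le y\le2\Lambda}h(y)$. Then $g(0)\le0$, whereas $g(2\Lambda)=B|T|-2\Lambda\ge B|T|/2$. If $g(s+1)>g(s)$, then $h(s)<h(y)$ for all $y>s$, so $s$ is safe. In this case the increase of $g$ is at most $h(s+1)-h(s)\le B$. So $g$ increases at least $|T|/2$ times.

*Step 2: the map.* The input space is $\bigoplus_{k<\Lambda}\mathbb C^{2^k}$. Let $E=2^{3\Lambda+C'}$, for a sufficiently large integer constant $C'$. For each *shift* $\ell$ with $|\ell|<\Lambda$, let $E_\ell=2^\ell E$. Whenever $\varphi(k+\ell)$ is defined, let $D_{k,\ell}=2^{\varphi(k+\ell)}E$. Note that
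$$E\le D_{k,\ell}\le2^kE_\ell .$$

Let $G_\ell$ be the block-diagonal matrix whose $k$-th block is an independent Gaussian matrix of variance $1/D_{k,\ell}$, mapping $\mathbb C^{2^k}\otimes\mathbb C^{E_\ell}$ to $\mathbb C^{D_{k,\ell}}$. Input blocks for which $\varphi(k+\ell)$ is undefined are mapped to zero. Let $G'_\ell$ be an independent copy of $G_\ell$, and define
$$\Psi_\ell(X)=\frac1{E_\ell}\begin{pmatrix}G_\ell\\G_\ell'\end{pmatrix}(X\otimes I_{E_\ell})\begin{pmatrix}G_\ell\\G_\ell'\end{pmatrix}^{\!*}.$$

Stack the $k$-th blocks of $G_\ell$ and $G'_\ell$, and apply (G1) to the result in two ways.

- As a $2D_{k,\ell}\times2^kE_\ell$ matrix, it has squared norm $O(2^kE_\ell/D_{k,\ell})$.
- Rearranged as a $2D_{k,\ell}E_\ell\times2^k$ matrix, it has squared norm $O(E_\ell)$.

These bounds hold for all $k,\ell$, except with probability $4\Lambda^2e^{-E}$. When they hold, there is an absolute constant $C_0$ such that
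$$\Psi_\ell(\Theta_{<\Lambda})\preceq C_0\bigoplus_kU_{2D_{k,\ell}}\qquad\text{and}\qquad\operatorname{tr}\Psi_\ell(vv^*)\le C_0\|v\|^2\ \text{ for all }v .$$
Then $\Phi=(2C_0\Lambda)^{-1}\bigoplus_\ell\Psi_\ell$ is a partial filter.

Each $t\in T$ equals $\varphi(k+\ell)$ for at most $B\Lambda$ pairs $(k,\ell)$. Set $m=2B\Lambda E$. After an isometric embedding of the output space, we get
$$\Phi(\Theta_{<\Lambda})\preceq\frac B2\cdot\Theta_T\otimes U_m . \tag{3}$$

*Step 3: a fixed input.* We need the following version of the usual subspace embedding bound.

*Claim.* There is an absolute constant $c_0\in(0,1)$, which we take to be a power of two, with the following property. Let $G$ be block-diagonal with independent Gaussian blocks, where block $k$ has $D_k\ge N$ rows and variance $1/D_k$. Then, for every fixed $M$ and $j\le c_0N$, we have $s_j(GM)\ge s_j(M)/2$ except with probability $2e^{-c_0N}$.

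To prove the claim, fix a unit vector $z$ with blocks $z^{(k)}$. Then $\|Gz\|^2=\sum_k\|z^{(k)}\|^2Z_k$, where the $Z_k$ are independent and $Z_k$ is an average of $D_k$ independent exponential variables of mean one. By Bernstein's inequality, $\|Gz\|^2$ is within $1/4$ of 1, except with probability $2e^{-cN}$. Take a union bound over a $\frac14$-net of the unit sphere in the span of the top $j$ left singular vectors of $M$. The net has at most $12^{2j}$ points. If $c_0$ is small enough, we obtain $\|Gz\|^2\ge\|z\|^2/2$ on the entire span, with the stated probability. The claim follows.

Now fix a Hermitian $X$. Fix $r\in\{0,\dots,\Lambda-1\}$ and a shift $\ell$ such that $r+\ell$ is safe, and let $N=2^rE_\ell\ge E$. By (2), $D_{k,\ell}\ge N$ for every $k\ge r$.

Let $X'$ be the principal submatrix of $X$ on the blocks $k\ge r$. It is obtained by deleting $2^r-1$ rows and as many columns, so
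$$s_N(X'\otimes I_{E_\ell})=s_{2^r}(X')\ge s_{3\cdot2^r-2}(X).$$
The matrix $\Psi_\ell(X)$ has $E_\ell^{-1}G(X'\otimes I)G'^*$ as a submatrix, where $G,G'$ consist of the blocks $k\ge r$ of $G_\ell,G'_\ell$. Apply the claim first to $G'$ and then to $G$. Except with probability $4e^{-c_0E}$, this gives
$$s_{c_02^rE_\ell}(\Psi_\ell(X))\ \ge\ \frac{s_{3\cdot2^r-2}(X)}{4E_\ell}. \tag{4}$$

Suppose that (4) holds for all such pairs $(r,\ell)$. For a fixed $\ell$, the index ranges $(c_02^{r-1}E_\ell,\ c_02^rE_\ell]$ are disjoint. Hence
$$\|\Psi_\ell(X)\|_1\ge\frac{c_0}8\sum_{r:\ r+\ell\text{ safe}}2^rs_{3\cdot2^r-2}(X).$$
For each $r$, at least $|T|/2$ shifts $\ell$ make $r+\ell$ safe. Also, $\sum_r2^rs_{3\cdot2^r-2}(X)\ge\|X\|_1/3$, since the singular values are non-increasing. Summing over $\ell$ yields
$$\|\Phi(X)\|_1\ge c_1\gamma\|X\|_1,\qquad\text{where }c_1=c_0/(96C_0). \tag{5}$$
Thus, for a fixed $X$, inequality (5) fails with probability at most $4\Lambda^2e^{-c_0E}$.

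*Step 4: all inputs.* By (G3), the Hermitian matrices of trace norm one have a $(c_1\gamma/2)$-net of size at most $(6\Lambda/c_1)^{4^\Lambda}$. If $C'$ is large enough, then with positive probability the bounds of Step 2 hold and (5) holds on the whole net. Fix such an outcome. Since $\Phi$ is then a contraction in trace norm, $\|\Phi(X)\|_1\ge(c_1\gamma/2)\|X\|_1$ for every Hermitian $X$. By (3), the map $(2/B)\Phi$ is the required partial filter. ∎

### 3.3 From arbitrary states to an embezzling one

We next show that an embezzling state contains dense sets of scales. For a state $\tau$, let $u_t=2^t\tau_{2^t}$ for $t\ge0$. Since the eigenvalues are non-increasing, $\sum_tu_t\le2$.

**Lemma 10** (the spectrum of an embezzling state): *Let $d=2^L$ with $L\ge1$, and suppose that $\mathrm{emb}_d(\tau)\ge\xi>0$. Put $\theta=\xi^2/48$ and $I_q=\{qL,\dots,qL+L-1\}$ for $q\ge0$. Then there are a finite set $\mathcal Q$ of indices, weights $p_q>0$ and sets $T_q\subseteq I_q$ such that*
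$$\frac\theta8\le\sum_{q\in\mathcal Q}p_q\le1,\qquad|T_q|\ge\frac{\theta L}4,\qquad u_t\ge\frac{4p_q}L\quad\text{for all }q\in\mathcal Q,\ t\in T_q .$$

**Proof:** Fix any state $\omega$, and let $\beta=\mu_d\otimes\omega$. Let $w_q$ be the sum of the $\omega_j$ over $d^{q-2}<j\le d^{q+1}$. Then $\sum_qw_q\le3$.

Consider $i\in[d^q,d^{q+1})$. The $i$ largest eigenvalues of $\beta$ may be chosen among the products $(\mu_d)_k\,\omega_j$ with $j\le i$. At most $d^{q-1}\le i/2$ of them have $j\le d^{q-2}$. So at least $i/2$ of them come from the part of $\omega$ counted in $w_q$. Applying Lemma 7 to that part gives
$$\beta_i\le\frac{2w_q}{iH_d}\le\frac{4w_q}{iL}.$$

Let $y_q=\sum_{t\in I_q}\sqrt{u_t}$. Since $\sum_{2^t\le i<2^{t+1}}\sqrt{\tau_i/i}\le\sqrt{u_t}$, we get
$$F(\tau,\beta)\le\sum_q\sqrt{\frac{4w_q}L}\;y_q\le\Big(\frac{12}L\sum_qy_q^2\Big)^{1/2}.$$
This holds for every $\omega$. Hence $\sum_qy_q^2\ge\xi^2L/12=4\theta L$.

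Let $z_q=\sum_{t\in I_q}u_t$, so that $y_q^2\le Lz_q$ and $\sum_qz_q\le2$. Let $\mathcal Q$ consist of the $q$ with $y_q^2\ge\theta Lz_q>0$. The remaining indices contribute at most $2\theta L$ to $\sum_qy_q^2$, so $\sum_{q\in\mathcal Q}y_q^2\ge2\theta L$. For $q\in\mathcal Q$, define
$$p_q=\frac{y_q^2}{16L},\qquad T_q=\Big\{t\in I_q:\ \sqrt{u_t}\ge\frac{y_q}{2L}\Big\}.$$
The bounds on $\sum_qp_q$ and on $u_t$ follow directly. Finally, $y_q/2\le\sum_{t\in T_q}\sqrt{u_t}\le\sqrt{|T_q|z_q}$, which gives $|T_q|\ge\theta L/4$. ∎

**Theorem 11** (Theorem 1, restated): *Let $d\ge2$, let $\tau$ be a state, and let $\xi=\mathrm{emb}_d(\tau)$. Then $\mathrm{loss}_{2d}(\tau)\ge1/\xi$, and $\mathrm{loss}_{2d}(\tau\otimes U_{m'})=O(\xi^{-6})$ for some $m'=O(d^7)$.*

**Proof:** Suppose that $\mathrm{loss}_{2d}(\tau)<K$. By Proposition 8, every $d$-dimensional $\sigma$ and every $\epsilon\in(0,1]$ satisfy
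$$1/K\le\sup_\omega F(\tau,\sigma\otimes\omega)+\epsilon .$$
Hence $1/K\le\xi$, which proves the first assertion.

For the second, let $L=\lfloor\log d\rfloor$ and $\Lambda=2L+3\le5L$. Since $\mathrm{emb}_{2^L}(\tau)\ge\xi$, Lemma 10 applies.

Let $\sigma$ be a state of dimension $2d$. Then $\sigma\otimes\mu_{2^L}$ has dimension less than $2^\Lambda$, and its $i$-th eigenvalue is at most $2/(iL)$ by Lemma 7. For $i<2^\Lambda$, the $i$-th eigenvalue of $\Theta_{<\Lambda}$ is at least $1/i$. By (R2),
$$\sigma\xrightarrow{\ 1\ }\frac2L\,\Theta_{<\Lambda}.$$

Apply Proposition 9, with $\gamma=\theta/20$, to each translated set $T_q-qL$. Tensoring with $U_{2^{qL}}$ undoes the translation. The number $m$ does not depend on $q$ or on $\sigma$. Combining the resulting maps by (R1), (R3) and (R4), we obtain
$$\sigma\xrightarrow{\ c\theta^3\ }\Big(\bigoplus_{q\in\mathcal Q}\frac{2p_q}L\,\Theta_{T_q}\Big)\otimes U_m .$$

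By Lemma 10, the coefficient of $U_{2^t}$ in the parentheses is at most $u_t/2$. The eigenvalues of $\tau\otimes U_2$ in positions $2^t,\dots,2^{t+1}-1$ are all at least $\tau_{2^t}/2=2^{-t}u_t/2$. Since the sets $T_q$ are disjoint, (R2) gives $\sigma\xrightarrow{c\theta^3}\tau\otimes U_{2m}$.

Lemma 6 now yields a filter from $\sigma$ to $\tau\otimes U_{4m}$ with loss $O(\theta^{-3})=O(\xi^{-6})$. Here $4m=O(d^6\log^2d)$. ∎

## 4 On the maximally mixed state and other small targets

By Proposition 8, the negative parts of Theorems 2 and 3 become estimates of $F$.

**Proof of Theorem 2, Part 1:** Let $n=\lfloor d/2\rfloor$, and view $\mu_n$ as a state on $\mathbb C^d$. By Lemma 7, every state $\omega$ satisfies
$$F(U_D,\mu_n\otimes\omega)\le\sum_{i\le D}\frac1{\sqrt{D\,iH_n}}\le\frac2{\sqrt{H_n}}\le\frac3{\sqrt{\ln d}},$$
where we used $H_n\ge\ln(n+1)\ge\frac12\ln d$. Now apply Proposition 8. ∎

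**Proof of Theorem 3, Part 1:** Let $D$ be the dimension of $\tau$. A filter of finite loss from $U_d$ is injective on traceless Hermitian matrices, so $D\ge d$. Let $L=\lfloor\log(d/2)\rfloor$ and $B=\lceil\log D\rceil-L$. Then $1\le B\le\log(8D/d)$. It suffices to show that $B\ge\kappa L$, since this gives $8D/d\ge(d/4)^\kappa\ge d^\kappa/4$. We may assume that $B\le L$.

The idea is that $\tau$ must serve harmonic states of many different widths, and these need nearly disjoint parts of its spectrum. Let $J=\lfloor\log_4(L/B)\rfloor+1$. For $0\le j<J$, let
$$M_j=4^jB,\qquad n_j=2^{L-M_j},\qquad\sigma^{(j)}=\mu_{2^{M_j}}\otimes U_{n_j}.$$
Each $\sigma^{(j)}$ has dimension $2^L\le d/2$. By Lemma 7 and the value of $\|\sigma^{(j)}\|$, every state $\omega$ satisfies
$$\sqrt{(\sigma^{(j)}\otimes\omega)_i}\ \le\ g_j(i):=\sqrt{\frac2{M_j\max(i,n_j)}}.$$
View $g_j$ and $v=(\sqrt{\tau_i})_{i\le D}$ as vectors in $\mathbb R^D$. Letting $\epsilon\to0$ in Proposition 8 gives $\langle v,g_j\rangle\ge1/K$ for every $j$. On the other hand, for $j\le j'$,
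$$\langle g_j,g_{j'}\rangle\le\frac2{\sqrt{M_jM_{j'}}}\Big(\sum_{i\le n_j}\frac1{\sqrt{n_ji}}+\sum_{n_j<i\le D}\frac1i\Big)\le\frac{2(2+M_j+B)}{\sqrt{M_jM_{j'}}}\le8\cdot2^{-(j'-j)}.$$
Since $v$ is a unit vector, $J/K\le\|\sum_jg_j\|\le\sqrt{24J}$. Hence $L/B<4^J\le2^{48K^2}$, as required. ∎

**Proof of Theorem 3, Part 2:** Let $p=H_N/H_{dN}$. By Lemma 7, for every $d$-dimensional $\sigma$ there is a unitary $V$ such that $\nu=\mu_{dN}-pV(\sigma\otimes\mu_N)V^*$ is PSD. The channel $X\mapsto pV(X\otimes\mu_N)V^*+(\operatorname{tr}X)\nu$ maps $\sigma$ to $\mu_{dN}$ and multiplies all distances by $p$. Finally, $1/p\le1+(\ln d)/H_N\le1+1/\delta$. ∎

**Filters of linear dimension.** The two remaining statements come from one construction. The net argument of Section 3.2 needs polynomial dimension, so we replace it by the following lemma, which is proved in the appendix.

**Lemma 12** (one-sided compression): *There is an absolute constant $C_1$ with the following property. Let $d,r,E\in\mathbb N$ satisfy $rE^2\ge C_1d$, and let $\alpha$ be a $d\times d$ PSD matrix. Then there is an $rE\times dE$ matrix $G$ such that:*

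1. *$\|G(M\otimes I_E)\|_2^2\le CE\|M\|_2^2$ for every matrix $M$ with $d$ rows.*
2. *$\|G(M\otimes I_E)\|_1\ge cE\|M\|_1$ for every such $M$ of rank at most $r$.*
3. *$\|G(\alpha\otimes I_E)G^*\|\le C(\|\alpha\|+\operatorname{tr}\alpha/r)$.*

Fix a $d$-dimensional state $\sigma$, where $d\ge2$, and let $L=\lceil\log d\rceil$. For $0\le k<L$, let $P_k$ be the spectral projection of $\sigma$ for the interval $(2^{-k-1},2^{-k}]$. Let $P_L$ be the one for $[0,2^{-L}]$. The ranks $r_k$ of these projections satisfy $\sum_kr_k2^{-k}\le3$. We write $X_{k,j}=P_kXP_j$.

Let $a=(a_0,\dots,a_L)$ and $b=(b_1,\dots,b_L)$ be non-negative sequences with $\sum_ta_t^2=1$ and $\sum_tb_t^2\le1$. For $0\le\ell\le L$, let
$$A_\ell=\sum_{j\le\ell}a_{\ell-j}P_j,\qquad B_\ell=\sum_{k>\ell}b_{k-\ell}P_k,$$
and define
$$\Delta(X)=\sum_{\ell=0}^L\big(\|A_\ell XA_\ell\|_1+\|B_\ell XA_\ell\|_1\big).$$

**Proposition 13** (cutting the spectrum at every scale): *There is an absolute integer constant $C_2$ such that, for all $\sigma,a,b$ as above, some partial filter $\Phi$ satisfies $\|\Phi(X)\|_1\ge c\Delta(X)$ for all Hermitian $X$, and*
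$$\Phi(\sigma)\preceq\tau_a:=\tfrac12U_{C_22^L}\ \oplus\ \tfrac12\bigoplus_{t=0}^La_t^2\,U_{3\cdot2^{L-t}}.$$
*The state $\tau_a$ has dimension $O(d)$ and does not depend on $\sigma$.*

**Proof:** Note that $\sum_\ell A_\ell^2\preceq I$ and $\sum_\ell B_\ell^2\preceq I$. Let $E_\ell=2^{L-\ell}$ and
$$R_\ell=\Big\lceil\sum_{j\le\ell}r_j+2^\ell\operatorname{tr}(B_\ell\sigma B_\ell)+C_12^{2\ell-L}\Big\rceil .$$
Then $R_\ell E_\ell^2\ge C_1d$. Bounding the three terms and the rounding separately gives
$$\sum_\ell R_\ell E_\ell\le(6+1+2C_1+2)\,2^L\le C_22^L .$$

Let $G_\ell$ be given by Lemma 12 with $r=R_\ell$, $E=E_\ell$ and $\alpha=B_\ell\sigma B_\ell$. Regard $A_\ell$ as a map into the range of $P_0+\dots+P_\ell$. Define
$$W_\ell=\begin{pmatrix}A_\ell\otimes I_{E_\ell}\\G_\ell(B_\ell\otimes I_{E_\ell})\end{pmatrix},\qquad\Psi_\ell(X)=\frac1{E_\ell}W_\ell(X\otimes I_{E_\ell})W_\ell^*,\qquad\Psi=\bigoplus_\ell\Psi_\ell .$$
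By Item 1 of the lemma,
$$\operatorname{tr}\Psi(vv^*)\le\sum_\ell\big(\|A_\ell v\|^2+C\|B_\ell v\|^2\big)=O(\|v\|^2).$$

The upper left block of $\Psi_\ell(X)$ is $A_\ell XA_\ell\otimes U_{E_\ell}$, and the lower left block is $E_\ell^{-1}G_\ell(B_\ell XA_\ell\otimes I)$. The rank of $B_\ell XA_\ell$ is at most $R_\ell$. So Item 2 gives $\|\Psi(X)\|_1\ge c\Delta(X)$.

It remains to bound $\Psi(\sigma)$, for which it suffices to bound the two diagonal blocks of each $\Psi_\ell(\sigma)$.

- By Item 3, each lower right block has norm $O(2^{-\ell}/E_\ell)=O(2^{-L})$. These blocks have total dimension at most $C_22^L$.
- Each upper left block splits according to $j\le\ell$. Writing $t=\ell-j$, the $j$-th piece has norm at most $a_t^22^{t-L}$ and dimension $r_j2^{L-j-t}$. For a fixed $t$, these dimensions sum to at most $3\cdot2^{L-t}$.

Thus $\Psi(\sigma)\preceq C\tau_a$ after an isometric embedding. We take $\Phi$ to be a sufficiently small constant multiple of $\Psi$. ∎

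**Proof of Theorem 3, Part 3:** Let $h_t=\binom{2t}t4^{-t}$ be the Taylor coefficients of $(1-x)^{-1/2}$. They satisfy $\sum_{t=0}^nh_th_{n-t}=1$ for every $n$, and $h_t^2\le1/(t+1)$. Let $S=\sum_{t\le L}h_t^2=O(\log\log d)$, and take $a_t=h_t/\sqrt S$ and $b_t=h_{t-1}/\sqrt S$. Then
$$\sum_\ell B_\ell XA_\ell=\frac1S\sum_{k>j}X_{k,j}\qquad\text{and}\qquad P_\ell A_\ell XA_\ell P_\ell=\frac1SX_{\ell,\ell}.$$
Hence $\|X\|_1\le2S\Delta(X)$ for every Hermitian $X$. By Proposition 13 and Lemma 6, $\mathrm{loss}_d(\tau_a\otimes U_2)=O(S)$. ∎

**Proof of Theorem 2, Part 2:** Take $a=(1,0,\dots,0)$ and $b_t^2=\frac13\big(\frac1L+\frac1{t^2}\big)$. Then $A_\ell=P_\ell$. The state $\tau_a$ has norm $O(1/d)$ and dimension $O(d)$, so a constant multiple of it is dominated by the maximally mixed state of that dimension. After scaling the map of Proposition 13 by this constant, Lemma 6 gives a filter $\Phi$ from $\sigma$ to $U_D$, with $D=O(d)$, such that
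$$\mathrm{dist}(\Phi(\rho),U_D)\ge c\,\Delta(\rho-\sigma)\quad\text{for every state }\rho.$$
Let $X=\rho-\sigma$ and $\Delta=\Delta(X)$. We bound $\|X\|_1$ in two ways.

First, since $b_t\ge1/\sqrt{3L}$,
$$\|X\|_1\le\sum_\ell\Big(\|X_{\ell,\ell}\|_1+2\Big\|\sum_{k>\ell}X_{k,\ell}\Big\|_1\Big)\le2\sqrt{3L}\,\Delta. \tag{6}$$

The second bound uses the positivity of $\rho$. Let $Q_k$ project onto the eigenvectors of $\rho_{k,k}$ with eigenvalue greater than $2^{1-k}$. Then $\operatorname{tr}Q_k\sigma\le\frac12\operatorname{tr}Q_k\rho$, and so $\operatorname{tr}Q_k\rho\le2\|X_{k,k}\|_1$. Let $Q=\sum_kQ_k$ and $\rho'=(I-Q)\rho(I-Q)$. By gentle measurement, $\|\rho-\rho'\|_1\le2\sqrt{2\Delta}$. Consequently, the diagonal blocks satisfy
$$\sum_k\|\rho'_{k,k}-\sigma_{k,k}\|_1\le\Delta+2\sqrt{2\Delta}.$$

For the off-diagonal blocks, let $S_t=\sum_k\|\rho'_{k+t,k}\|_1$ for $t\ge1$. Since $Q$ and $\sigma$ are block-diagonal,
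$$S_t\le\sum_k\|X_{k+t,k}\|_1\le\Delta/b_t\le\sqrt3\,t\Delta .$$
Also, $\rho'$ is PSD and $\|\rho'_{k,k}\|\le2^{1-k}$. So $\rho'_{k+t,k}$ has norm at most $2^{1-k-t/2}$ and rank at most $r_k$, which gives $S_t\le6\cdot2^{-t/2}$. Taking the geometric mean of the two bounds and summing over $t$, we get $\sum_tS_t=O(\sqrt\Delta)$.

Altogether, $\|X\|_1=O(\Delta+\sqrt\Delta)$. Since $\|X\|_1\le2$, this means that $\Delta=\Omega(\|X\|_1^2)$. Together with (6), this proves the statement. ∎

**Open Problems.** Theorem 3 shows that the best target of linear dimension is exponentially better than the maximally mixed one, but it does not determine its loss.

**Open Problem 14** (the best target of linear dimension): *Where, between $\sqrt{\log\log d}$ and $\log\log d$, is the least value of $\mathrm{loss}_d(\tau)$ over states $\tau$ of dimension $O(d)$?*

Theorem 1 determines when the loss is bounded, but its two sides differ by a power and by the padding.

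**Open Problem 15** (sharpening the characterization): *What is the best exponent in Part 2 of Theorem 1? When $\mathrm{emb}_d(\tau)=\Omega(1)$, does padding of constant dimension suffice?*

## Appendix

**Proof of Lemma 12:** Let $G$ be an $rE\times dE$ Gaussian matrix of variance $1/(rE)$. We show that it has all three properties with positive probability.

*Item 1.* Rearrange $G$ as an $rE^2\times d$ matrix $\widetilde G$, so that $\|G(M\otimes I_E)\|_2=\|\widetilde GM\|_2$. By (G1) and $d\le rE^2$, we have $\|\widetilde G\|^2\le C_3E$ with probability at least $3/4$, where $C_3$ is an absolute constant.

*Item 3.* By (G1),
$$\mathbb E\|G(\sqrt\alpha\otimes I_E)\|\le C\big(\sqrt{\|\alpha\|}+\sqrt{\operatorname{tr}\alpha/r}\big).$$
By Markov's inequality, Item 3 holds with probability at least $3/4$.

*Item 2.* We first treat isometries. Fix $j\le\min(r,d)$ and a $d\times j$ isometry $V$. Then $N(V)=G(V\otimes I_E)$ is an $rE\times jE$ Gaussian matrix of variance $1/(rE)$. Hence $\mathbb E\|N(V)\|\le C$ and $\mathbb E\|N(V)\|_2\ge c\sqrt{jE}$. Every matrix $N$ satisfies $\|N\|_2^2\le\|N\|_1\|N\|$. So the Cauchy–Schwarz inequality gives $\mathbb E\|N(V)\|_1\ge4c_2jE$, for an absolute constant $c_2>0$.

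As a function of the underlying entries of variance 1, the norm $\|N(V)\|_1$ is $\sqrt{j/r}$-Lipschitz. By (G2),
$$\Pr\big[\|N(V)\|_1<3c_2jE\big]\le2e^{-cjrE^2}\le2e^{-cC_1jd}.$$
Let $\eta=\min(1,c_2/\sqrt{C_3})$. By (G3), the $d\times j$ isometries have an $\eta$-net in operator norm of size at most $(3/\eta)^{2jd}$. If $C_1$ is large enough, then with probability at least $3/4$ we have $\|N(V)\|_1\ge3c_2jE$ for all $j$ and all net points $V$.

Fix a matrix $G$ for which all three events occur. If $\|V-V'\|\le\eta$, then Item 1 gives
$$\|N(V)-N(V')\|_1\le\sqrt{jE}\cdot\sqrt{C_3E}\cdot\eta\sqrt j\le c_2jE .$$
So every $d\times j$ isometry $V$ satisfies $\|N(V)\|_1\ge2c_2jE$ and $\|N(V)\|_2^2\le C_3jE$. The singular values of $N(V)$ that are at least $c_2$ therefore sum to at least $c_2jE$. By the Cauchy–Schwarz inequality, there are at least $c_3jE$ of them, where $c_3=c_2^2/C_3$.

Now let $M$ have rank at most $r$. For $y>0$, let $j(y)$ be the number of singular values of $M$ that are at least $y$, and let $V$ consist of the corresponding left singular vectors. Since $MM^*\succeq y^2VV^*$, the matrix $G(M\otimes I_E)$ has at least $c_3j(y)E$ singular values that are at least $c_2y$. Integrating over $y$, we conclude that
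$$\|G(M\otimes I_E)\|_1\ge c_2c_3E\int_0^\infty j(y)\,dy=c_2c_3E\|M\|_1.\qquad\blacksquare$$
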